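\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\1{\mathbf{1}}
\def\dd{{\rm d}}
\def\e{{\rm e}}
\def\tO{\widetilde O}
\def\proof{\medskip\noindent{\it Proof.} }
\def\qed{\hfill$\square$\bigskip}

\begin{document}
\title{Hypotheses Testing: Poisson Versus Arbitrary Monotone
Self-Excitation Started from Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test the hypothesis that a sequence of events is a Poisson process of
unknown constant intensity. The alternatives are all non-explosive,
time-homogeneous marked point processes which start from an empty history and
whose intensity is an increasing function of the past. No linearity,
smoothness, stability or bound on the memory is assumed. The departure from
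the hypothesis is measured by the Gini index $G$ of the intensity path. We
construct an explicit test of asymptotic size $\varepsilon$ which uses only
the event times. Uniformly over the alternatives, the probability that it
accepts the hypothesis while $G\geq rn^{-1/4}$, where $n$ is the (large) number
of events, is asymptotically at most $\Phi(z_\varepsilon-r)$. No test of this
size has a smaller bound. As consequences we obtain an asymptotically maximin
test for linear Hawkes processes started from rest, with unknown baseline and
unknown kernel, and a test of independence for any number of mutually exciting
sequences started from rest.
\end{abstract}

\section{Introduction}

Let $t_1<t_2<\dots$ be the events recorded on $[0,T]$ and let $X_t$ be their
counting process. A classical question about such a record is whether it comes
from a Poisson process of constant intensity (Cox and Lewis (1966)). The most
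common rival explanation is {\sl self-excitation}: past events make new events
more likely.

Davies (1977) studied locally optimal tests of the Poisson hypothesis. Dachian
and Kutoyants (2006) took as alternatives the linear processes of Hawkes
(1971), with intensity
\begin{equation}\label{lin}
S_t=S+\sum_{t_i<t}g(t-t_i),\qquad g\geq0,
\end{equation}
and with {\sl known} baseline $S$. When $g$ is known up to a factor, they showed
that the score test is locally asymptotically uniformly most powerful. When $g$
is unknown, bounded and supported in $[0,N]$, they showed that the test based
on $X_T$ is maximin if first $T$ and then $N$ tend to infinity. They asked for
asymptotically optimal tests against wider classes of alternatives.

The later results known to us restrict the alternatives by a parametric model
(Lotz (2024)) or by regularity conditions. See Ingster and Kutoyants (2007) and
Fromont, Laurent and Reynaud-Bouret (2011) for inhomogeneous Poisson processes,
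and Sansonnet and Tuleau-Malot (2015) for linear interactions. For stationary
linear processes with completely monotone kernels, Herrera-Mar\'{\i}n (2026)
found the minimax rate for estimating $\int g$ under a power bound on the tail.
His estimator uses the dispersion of counts, as in Hardiman and Bouchaud
(2014), and the rate deteriorates as the tail gets heavier.

In the present work the intensity may be {\sl any increasing function of the
past}. The events may carry arbitrary marks, and the baseline is unknown. We
require only that the function does not change with time, that the process
starts from an empty history, and that it does not explode. We measure the
departure from a constant intensity by the Gini index $G_T$ of the intensity
path. Up to a factor 2, this is the relative $L^1$ distance between the path
and its time average.

Our main result (Theorem~\ref{T2}) solves the asymptotic minimax problem for
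this class. The critical order of $G_T$ is $X_T^{-1/4}$. The smallest possible
risk of missing a departure $G_T\geq rX_T^{-1/4}$ tends to
$\Phi(z_\varepsilon-r)$, where $\Phi$ is the standard normal distribution
function and $\Phi(z_\varepsilon)=1-\varepsilon$. This risk is attained by the
score test against a single linear model, the exponential kernel with decay
time $T/\sqrt{X_T}$. Thus nonlinearity, long memory and marks create no
alternatives that are harder to detect than the linear ones.

The statistic has two parts. Short memory produces an excess of close pairs of
events. Long memory needs time to build up, and so produces a deficit of
events at the beginning of the record. We show that the two effects together
dominate $G_T$, up to a standard Gaussian noise. The proof rests on covariance
inequalities for increasing functionals of a Poisson process. The idea that
such covariances control all dependence goes back to Newman (1980). A related
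use of monotonicity is the uniformity test of Rubinfeld and Servedio (2009) for
independent samples from the discrete cube. Here we have one trajectory and no
mixing or moment conditions, so the inequalities have to be localized, and this
must be done without loss in the constant.

The start from an empty history is essential: we show in Section~6 that the
result for linear processes is false for stationary observations.

\section{Preliminaries}

The marks belong to a Borel space $E$ with a $\sigma$-finite measure $\mu$.
Unmarked processes correspond to a one-point space. A {\sl history} $\omega$ is
a finite set of pairs (age, mark) in $(0,\infty)\times E$.

\medskip\noindent{\bf Definition 1.} A marked point process $(t_i,e_i)$ on
$(0,T]$ is called {\sl self-exciting} if it has a.s.\ finitely many events and
its intensity with respect to $\dd t\,\mu(\dd e)$ is
$$
S_t(e)=F\bigl(e,\{(t-t_i,e_i):\ 0<t_i<t\}\bigr),
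$$
where $F\geq0$ is measurable and
$$
F(e,\omega)\leq F(e,\omega')\qquad\text{whenever }\omega\subset\omega'.
$$
For the process to be defined we assume that, for every fixed finite set of
events, this intensity is integrable over $(0,T]\times E$.

\medskip\noindent{\it Example 1.} The class contains the linear processes
\eqref{lin} with any locally integrable kernel. It contains the non-explosive
nonlinear Hawkes processes with increasing link and nonnegative kernel, and
networks of them. It also contains processes whose intensity rises only when a
prescribed pattern of several events is present in the past.

\medskip
We use the thinning construction (Br\'emaud and Massouli\'e (1996)). Let $\Pi$
be a Poisson process on $(0,T]\times E\times(0,\infty)$ with intensity
$\dd x=\dd t\,\mu(\dd e)\,\dd z$, and let $({\cal F}_t)$ be its filtration. The
events are the points of $\Pi$ in the predictable set
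$$
A=\{(t,e,z):\ z\leq S_t(e)\}.
$$
Induction over the successive events gives two facts (for comparisons of this
kind see Kwieci\'nski and Szekli (1996)).
\begin{itemize}
\item Adding a point to $\Pi$ can only enlarge $A$. Adding a point outside $A$
does not change it.
\item Let the process be {\sl restarted} at time $s$, with the same $\Pi$ and
with the earlier events forgotten. Its set is contained in $A$, is independent
of ${\cal F}_s$, and is a time-shifted copy in law of the initial part of $A$.
\end{itemize}
We write $|\cdot|$ for the measure of a set, $\Lambda_t=\int_0^t\int_E
S_s(e)\,\mu(\dd e)\,\dd s$ for the compensator of $X$, and $M=X-\Lambda$. These
processes are also viewed as measures on $(0,T]$, extended by zero.

For $x=(t,e,z)$ let $D_xU=U(\Pi+\delta_x)-U(\Pi)$. The Clark--Ocone formula (Wu
(2000); Last and Penrose (2011), Theorem 3.1) states that every square
integrable functional $U$ of $\Pi$ satisfies
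\begin{equation}\label{CO}
U=\Ex U+\int\Ex[D_xU\,|\,{\cal F}_{t-}]\;\bigl(\Pi(\dd x)-\dd x\bigr).
\end{equation}
By the It\^o isometry, the covariance of two such integrals is the expected
$\dd x$-integral of the product of the integrands. We also use Bernstein's
inequality: a martingale starting at 0, with jumps bounded by 1 and predictable
variation at most $v$, exceeds $u$ in absolute value with probability at most
$2\exp\{-u^2/(2v+u)\}$.

\medskip
The {\sl Gini index} of the intensity path is $G_T=\Gamma_T/\Lambda_T$ (with
$0/0=0$), where
$$
\Gamma_T=\frac1{2T}\int_0^T\!\!\int_0^T\|S_t-S_s\|_{L^1(\mu)}\,\dd s\,\dd t .
$$
If $\bar S=T^{-1}\int_0^TS_t\,\dd t$, the triangle inequality gives
\begin{equation}\label{L1}
\Gamma_T\leq\int_0^T\|S_t-\bar S\|_{L^1(\mu)}\,\dd t\leq2\Gamma_T .
\end{equation}
Let $a_t(e,z)=\1_A(t,e,z)$. Since $\|S_t-S_s\|_{L^1(\mu)}=\|a_t-a_s\|_2^2$, the
quantity $\Gamma_T$ is also a sum of squares about a mean:
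\begin{equation}\label{LS}
\Gamma_T=\min_{v\in L^2(\mu\otimes\dd z)}\int_0^T\|a_t-v\|_2^2\,\dd t .
\end{equation}

Put $\hat S=X_T/T$, $L=T/\sqrt{X_T}$ and
$$
\Delta_T=\sum_{i<j}\e^{-(t_j-t_i)/L}
-\sqrt{X_T}\sum_i\bigl(1-\e^{-(T-t_i)/L}\bigr),\qquad
Z_T=\frac{\Delta_T}{X_T^{3/4}},
$$
with $Z_T=0$ if $X_T=0$. Our test is
$$
\hat\phi_T=\1\{Z_T>z_\varepsilon\}.
$$
Note that $Z_T$, $G_T$ and the class of self-exciting processes are invariant
under a change of the unit of time.

Fix $S_*>0$. The hypothesis ${\scr H}_0$ says that the events form a Poisson
process of intensity $S_*$. Let ${\scr K}_\varepsilon$ be the class of tests
$\phi_T$, based on the event times, with $\Ex_0\phi_T\to\varepsilon$. These tests
may depend on $S_*$, whereas $\hat\phi_T$ does not. Tests that use the marks are
treated in Section~5.
```

```latex
\section{One-sided parametric alternative}

Let $\Pb_u$ be the law of the linear process \eqref{lin}, started from an empty
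history, with
$$
S=S_*(1-\rho),\qquad g(t)=\frac{\rho}{L_*}\,\e^{-t/L_*},\qquad
\rho=\frac{u}{(S_*T)^{1/4}},\qquad L_*=\sqrt{T/S_*}.
$$

\begin{theorem}\label{T1}
Under ${\scr H}_0$ we have $Z_T\Rightarrow{\cal N}(0,1)$ and, for every $u>0$,
$$
\ln\frac{\dd\Pb_u}{\dd\Pb_0}=uZ_T-\frac{u^2}2+o_P(1).
$$
Consequently $\hat\phi_T\in{\scr K}_\varepsilon$,
$\Ex_u\hat\phi_T\to\Phi(u-z_\varepsilon)$, and
$\limsup\Ex_u\phi_T\leq\Phi(u-z_\varepsilon)$ for every
$\phi_T\in{\scr K}_\varepsilon$.
\end{theorem}

\proof We begin with a decomposition and a lemma that apply to any
self-exciting process. They will be used again in the next section.

Let $Y_t=X_t-\hat St$ and $Q=\iint\e^{-|t-s|/L}\,\dd Y_s\,\dd Y_t$. Since
$\hat SL=T/L=\sqrt{X_T}$ and $Y_T=0$,
\begin{equation}\label{Q}
\Delta_T=\int_0^T\!\!\int_0^{t-}\e^{-(t-s)/L}\,\dd X_s\,\dd Y_t
=\frac{Q-X_T}2-\frac TL\int_0^T\e^{-t/L}\,\dd Y_t .
\end{equation}
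For $V=Y$ or $V=M$ and $\tau>0$ put
$$
q_\tau(V)=\iint_{s<t}\Bigl(1-\frac{t-s}\tau\Bigr)_+\dd V_s\,\dd V_t
-\frac T\tau\,V_\tau ,
$$
and let $\pi_l(\dd\tau)=l^{-2}\tau\,\e^{-\tau/l}\,\dd\tau$. We have
$\int(1-t/\tau)_+\,\pi_l(\dd\tau)=\e^{-t/l}$ for $t\geq0$. Hence
$\Delta_T=\int q_\tau(Y)\,\pi_L(\dd\tau)$. Define the {\sl noise}
$$
\nu(l)=\int q_\tau(M)\,\pi_l(\dd\tau).
$$
In particular $\nu(\sqrt T)=\int_0^TH_t\,\dd M_t$, where
$$
H_t=h_{t-}-\sqrt T\,\e^{-t/\sqrt T},\qquad
h_t=\int_0^t\e^{-(t-s)/\sqrt T}\,\dd M_s .
$$

For $\tau\leq T$ and a phase $\alpha\in(0,\tau]$, cut $(0,T]$ into the cells
$$
I_j=\bigl(\alpha+j\tau,\ \alpha+(j+1)\tau\bigr]\cap(0,T],\qquad j\geq-1 ,
$$
and put $B_j=\Lambda(I_j)-\hat S|I_j|$, so that $Y(I_j)=M(I_j)+B_j$. The
fraction of phases for which $s$ and $t$ lie in the same cell is
$(1-|t-s|/\tau)_+$. Therefore
\begin{equation}\label{W}
\begin{aligned}
q_\tau(Y)-q_\tau(M)&=\frac1\tau\int_0^\tau W(\tau,\alpha)\,\dd\alpha,\\
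W(\tau,\alpha)&=\sum_j\Bigl[B_jM(I_j)+\frac{B_j^2}2\Bigr]
+\frac T\tau\bigl(\hat S\tau-\Lambda_\tau\bigr).
\end{aligned}
\end{equation}

From now on $C$ denotes absolute constants, $T$ is large, and
$$
\tau_*=5\sqrt T\ln T,\qquad \ell=\sqrt T\ln^2T,\qquad m=\sqrt\ell\,\ln T .
$$
We call events $\Omega_T$ {\sl regular} if on them
\begin{equation}\label{R}
|\hat S-1|\leq CT^{-1/8},\qquad\Lambda(I)\leq\ell,\qquad|M(I)|\leq m
\end{equation}
for all intervals $I$ of length at most $\tau_*$. Then $L/\sqrt T\to1$, and
$\Lambda_T/T\to1$ because $|M_T|\leq(T/\tau_*+1)m$. For $\tau>\tau_*$ we have
$|q_\tau(V)|\leq CT^2$, while $\pi_L$ and $\pi_{\sqrt T}$ give mass at most
$T^{-3}$ to such $\tau$. So these $\tau$ contribute $o(1)$ to the integrals
above. We write $U=\tO(T^a)$ on $\Omega_T$ if
$U\1_{\Omega_T}=O_P(T^a\ln^CT)$, and we put
$$
\Theta_T=\int_0^{\tau_*}|\hat S\tau-\Lambda_\tau|\,\e^{-\tau/L}\,\dd\tau .
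$$

\begin{lemma}\label{noise}
Consider self-exciting processes, which may change with $T\to\infty$, and
regular events $\Omega_T$. Then on $\Omega_T$
$$
\nu(\sqrt T)=\tO(T^{3/4}),\qquad\nu(L)-\nu(\sqrt T)=\tO(T^{5/8}).
$$
Suppose in addition that $\Gamma_T+\Theta_T=\tO(T^{3/4})$ on $\Omega_T$. Then
there are variables $\zeta_T\Rightarrow{\cal N}(0,1)$, on an extension of the
probability space, such that on $\Omega_T$
$$
T^{-3/2}\int_0^TH_t^2\,\dd\Lambda_t=1+o_P(1),\qquad
T^{-3/4}\nu(L)=\zeta_T+o_P(1).
$$
\end{lemma}

\proof Let $\sigma$ be the first time at which one of the last two bounds in
\eqref{R} fails. On $\Omega_T$ this time is not reached, and always
$\Lambda_{\sigma\wedge T}\leq T\ln T$. For $\tau\leq\tau_*$, the variable
$q_\tau(M)$ is the integral with respect to $\dd M_t$ of
$$
\frac1\tau\int_0^\tau M\bigl((t-v,t)\bigr)\,\dd v-\frac T\tau\,\1\{t\leq\tau\}.
$$
Stopped at $\sigma$, this integral has $L^2$ norm at most
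$$
m\sqrt{T\ln T}+\frac T\tau\sqrt\ell\leq\frac T\tau\,T^{1/4}\ln^CT .
$$
The density of $\pi_{\sqrt T}$ is at most $\tau/T$. On $\Omega_T$ it differs from
the density of $\pi_L$ by at most $CT^{-1/8}\tau/T$. Integration over
$\tau\leq\tau_*$ gives the first two assertions.

For $t\leq\sigma$ we have $|M((t-v,t))|\leq m(1+v/\tau_*)$, whence
$|h_{t-}|\leq2m$. The identity
$$
h_T^2=X_T+2\int_0^Th_{t-}\,\dd M_t-\frac2{\sqrt T}\int_0^Th_t^2\,\dd t
$$
then shows that $\int h_t^2\,\dd t=\frac12T^{3/2}(1+o_P(1))$ on $\Omega_T$. By
\eqref{L1},
$$
\Bigl|\int h_t^2\,\dd\Lambda_t-\frac{\Lambda_T}T\int h_t^2\,\dd t\Bigr|
\leq8m^2\Gamma_T=\tO(T^{5/4}).
$$
Since $\e^{-2\tau/\sqrt T}\leq\e^{-\tau/L}$, we also have
\begin{align*}
T\int\e^{-2t/\sqrt T}\dd\Lambda_t
&=2\sqrt T\int_0^\infty\Lambda_\tau\,\e^{-2\tau/\sqrt T}\dd\tau\\
&=\tfrac12\hat S\,T^{3/2}+O\bigl(\sqrt T(\Theta_T+1)\bigr).
\end{align*}
The cross term in $\int H_t^2\,\dd\Lambda_t$ is at most
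$C\sqrt T\,m\ell=\tO(T^{5/4})$. This proves the third assertion.

Stop the martingale $T^{-3/4}\int H\,\dd M$ at $\sigma\wedge T$, or earlier if
its predictable variation reaches 1. If the variation stays below 1, continue
with an independent Wiener process until it reaches 1. Let $\zeta_T$ be the
final value. The jumps are at most $2T^{-1/4}$, so
$\zeta_T\Rightarrow{\cal N}(0,1)$ by the martingale central limit theorem. On
$\Omega_T$ the part removed and the part added have predictable variations
$o_P(1)$. They are therefore $o_P(1)$ by Lenglart's inequality (see Jacod and
Shiryaev (2003) for both results).\qed

We return to the theorem and choose the unit of time so that $S_*=1$. By
Bernstein's inequality and a union bound, \eqref{R} holds with probability
tending to 1. Now $\Gamma_T=0$, $\Lambda_\tau=\tau$ and
$\hat S-1=M_T/T=O_P(T^{-1/2})$, so all of Lemma~\ref{noise} applies. Further,
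$B_j=-|I_j|M_T/T$ and $\sum_j|I_j|M(I_j)=\tau M_T+O(\tau m)$. Hence
$W=\tO(\sqrt T)$ uniformly in $\tau\leq\tau_*$ and $\alpha$, and
$$
Z_T=T^{-3/4}\nu(\sqrt T)+o_P(1)\Rightarrow{\cal N}(0,1).
$$
With $M_t=X_t-t$, the intensity under $\Pb_u$ is exactly $1+uT^{-3/4}H_t$. Thus
$$
\ln\frac{\dd\Pb_u}{\dd\Pb_0}=\int_0^T\ln\bigl(1+uT^{-3/4}H_t\bigr)\,\dd X_t
-uT^{-3/4}\int_0^TH_t\,\dd t .
$$
On regular events $T^{-3/4}|H_t|\leq2T^{-1/4}$. Also
$T^{-3/2}\int H^2\,\dd M\to0$, since its predictable variation is
$O_P(T^{-1/2})$. Expanding the logarithm gives the stated representation. The
assertions on the power follow from Le Cam's third lemma and the
Neyman--Pearson lemma.\qed

\section{One-sided nonparametric alternative}

The index $G_T$ is random and we assume no ergodicity. We therefore count an
error whenever the test accepts although the realized intensity is far from
constant. The risk of a test is
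$$
{\scr R}_T(r,\phi_T)=\sup\ \Ex\Bigl[(1-\phi_T)\,
\1\bigl\{X_T\geq\sqrt T,\ G_T\geq rX_T^{-1/4}\bigr\}\Bigr],
$$
where the supremum is over all self-exciting processes. The condition
$X_T\geq\sqrt T$ only excludes records with few events. Any threshold which
tends to infinity and is $o(T)$ would do.

\medskip\noindent{\bf Definition 2.} A test $\phi_T^*\in{\scr K}_\varepsilon$
is {\sl asymptotically minimax} if, for all $r>0$ and
$\phi_T\in{\scr K}_\varepsilon$,
$$
\liminf_{T\to\infty}\bigl[{\scr R}_T(r,\phi_T)-{\scr R}_T(r,\phi_T^*)\bigr]\geq0 .
$$

\begin{theorem}\label{T2}
{\rm(a)} For all real $z$ and all $r>0$,
$$
\lim_{n\to\infty}\ \sup\ \Pb\bigl\{X_T\geq n,\ Z_T\leq z,\
G_T\geq rX_T^{-1/4}\bigr\}\leq\Phi(z-r).
$$
The supremum is over all $T$, all mark spaces and all processes that are
self-exciting in the sense of Definition~1.

{\rm(b)} For every $\phi_T\in{\scr K}_\varepsilon$ and $u>r>0$ there are linear
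processes \eqref{lin}, started from an empty history and with $0\leq g\leq1$,
for which $X_T/T\to S_*$ in probability,
$\Pb\{G_T\geq rX_T^{-1/4}\}\to1$ and
$\limsup\Ex\phi_T\leq\Phi(u-z_\varepsilon)$. Here the bound on $g$ is in the
unit of time for which $S_*=1$.

Consequently $\hat\phi_T$ is asymptotically minimax and
${\scr R}_T(r,\hat\phi_T)\to\Phi(z_\varepsilon-r)$.
\end{theorem}

\proof The last assertion follows from (a) and (b) by letting $u\downarrow r$.
To prove (a), take any sequence of processes with $n\to\infty$ and put
${\cal A}=\{X_T\geq n,\ Z_T\leq z\}$. Passing to a subsequence, we may assume
that $\Pb({\cal A})$ is bounded away from 0.

\medskip\noindent{\it Step 1: acceptance forces regularity.}

\begin{lemma}\label{reg}
After a deterministic change of the unit of time, $T\to\infty$ and there are
regular events $\Omega_T\subset{\cal A}$ with
$\Pb({\cal A}\setminus\Omega_T)\to0$.
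\end{lemma}

\proof The Fourier transform of $\e^{-|t|/L}$ is $2L/(1+L^2\lambda^2)$. By the
Cauchy--Schwarz inequality, every $f\in H^1(\mathbb R)$ satisfies
\begin{equation}\label{RK}
\Bigl(\int f\,\dd Y\Bigr)^2\leq\frac Q2\int_{\mathbb R}
\Bigl(\frac{f^2}L+Lf'^2\Bigr)\dd t .
\end{equation}
For $f(t)=\e^{-|t-s|/L}$ the right side equals $Q$. On ${\cal A}$ we have
$\Delta_T\leq X_T$ for large $n$, so \eqref{Q} gives
$(Q-X_T)/2-\sqrt{X_TQ}\leq X_T$. This means $Q\leq9X_T$. The same $f$ now gives
$\int f\,\dd X\leq5\sqrt{X_T}$, whence
\begin{equation}\label{win}
X(I)\leq14\sqrt{X_T}\qquad\text{if }|I|\leq L .
\end{equation}
For an arbitrary interval $I\subset(0,T]$, take $f$ equal to 1 on $I$ and
decreasing linearly to 0 over a length $L$ on each side. Then \eqref{RK} gives
$Y(I)\leq CX_T^{3/4}$. Applying this to the complement of $I$ and using $Y_T=0$,
we get $|Y(I)|\leq CX_T^{3/4}$.

Next we show that $X_T$ is nearly deterministic on ${\cal A}$. Cut $(0,T]$ into
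$k=\lfloor n^{1/8}\rfloor$ equal intervals. Let $N_i$ be the number of events
in the $i$th interval of the process restarted at its left end. The $N_i$ are
i.i.d. They do not exceed the actual counts, and $N_1$ equals the first count.
Choose $v$ with $\Pb\{N_1>v\}\leq k^{-1/2}\leq\Pb\{N_1\geq v\}$. Outside an event
of probability $k^{-1/2}+\e^{-\sqrt k}$ we have $N_1\leq v\leq\max N_i$. On
${\cal A}$ this implies
$$
|kv-X_T|\leq CkX_T^{3/4}\leq Cn^{-1/8}X_T .
$$
So $X_T$ is within a factor 2 of the number $kv\to\infty$. Repeating the argument
with $kv/2$ in place of $n$, we find a number $n'\to\infty$ such that
$|X_T/n'-1|\leq Cn'^{-1/8}$ on ${\cal A}$, apart from an event of vanishing
probability. Choose the unit of time so that $T=n'$. This gives the first bound
in \eqref{R}.

By the time change theorem $X_t=N(\Lambda_t)$, where $N$ is a standard Poisson
process, possibly on an extended space. With probability tending to 1,
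$N(3T)>2T$ and $N(t)-t$ varies by at most $m$ over every subinterval of $[0,3T]$
of length at most $\ell$. Then $\Lambda_T\leq3T$. If $|I|\leq\tau_*$, then
\eqref{win} gives $X(I)\leq C\sqrt T\ln T<\ell-m$. This forces
$\Lambda(I)\leq\ell$, and hence $|M(I)|\leq m$.\qed

\noindent{\it Step 2: an inequality for one cell.}
Write $[x]_K$ for $x$ clipped to $[-K,K]$. For a set $A$, let $A[b]$ be its part
before the time at which its measure reaches $b$, or all of $A$ if this never
happens. In the next lemma $\Pi$ is restricted to a time interval $(0,\tau]$,
and the norms are those of $L^1(\dd x)$ and $L^2(\dd x)$.

\begin{lemma}\label{cell}
Let $A^0\subset A$ be predictable sets of finite measure, both increasing in
$\Pi$. Suppose that $A$ is unchanged when a point outside $A$ is added to $\Pi$.
Let $b,c\in[0,\ell]$, $\eta\in(0,1)$, $J=\{|A^0|\geq b\}$, $\gamma=\Pb(J)>0$, and
let $K>0$ satisfy $192\,\ell/(\eta\gamma)\leq K^2\leq\ell^2$. Put
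\begin{gather*}
y=\Ex\bigl[\1_{A^0[b]}\,\big|\,J\bigr],\qquad
\chi=\bigl[\,|A|-c\,\bigr]_{2K},\qquad w=\min(1,\,2-|\chi|/K),\\
f=\|w\1_A-y\|_2^2,\qquad M^\circ=\Pi\bigl(A[c+2K]\bigr)-\bigl|A[c+2K]\bigr| .
\end{gather*}
Then
$$
(1-\eta)^2\,\Ex f+\eta|c-b|\leq\Ex(\chi M^\circ)+c-b+\frac{\Ex\chi^2}8
+\frac{64}{\eta^2\gamma}.
$$
\end{lemma}

\proof Put $\Psi=w\1_A$, $p=\Ex\Psi$, $p^J=\Ex[\Psi|J]$, $s^2=\Ex\chi^2$ and
$$
\kappa=\frac{\sqrt{3\ell}}K,\qquad
d=\frac s{\sqrt\gamma}+\frac{\kappa^2s^2}\gamma .
$$
The functions $\Psi,p,p^J,y$ take values in $[0,1]$, and $\|y\|_1=b$.

The variable $\chi$ is increasing in $\Pi$, so
$\psi_x=\Ex[D_x\chi|{\cal F}_{t-}]\geq0$. Moreover $\psi_x=0$ for
$x\notin A[c+2K]$: such a point either changes nothing or comes after $\chi$ has
reached $2K$. By \eqref{CO} and the isometry,
\begin{equation}\label{psi}
\Ex\int\psi_x\,\dd x=\Ex(\chi M^\circ)\geq0,\qquad\Ex\int\psi_x^2\,\dd x\leq s^2 .
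\end{equation}

Let $A^+$ and $w^+$ be the values after the point $x$ is added. Then
$$
D_x\Psi=\min(w,w^+)\,\1_{A^+\setminus A}+(w^+-w)\,\1_{A'},
$$
where $A'=A^+$ if $w^+\geq w$ and $A'=A$ otherwise. The first term vanishes
unless both weights are positive, and in that case $|A^+\setminus A|=D_x\chi$.
In the second term $|w^+-w|\leq D_x\chi/K$, and $|A'|\leq c+2K\leq3\ell$ when the
term is nonzero. Taking conditional expectations, we obtain
$\Ex[D_x\Psi|{\cal F}_{t-}]=\psi'_x+\psi''_x$ with
\begin{equation}\label{dec}
\|\psi'_x\|_2^2\leq\|\psi'_x\|_1\leq\psi_x,\qquad\|\psi''_x\|_2\leq\kappa\psi_x .
\end{equation}
Apply \eqref{CO} to each coordinate of $\Psi$, and use \eqref{psi} and the
inequality $(1-\eta)(a_1+a_2)^2\leq a_1^2+a_2^2/\eta$. This gives
\begin{equation}\label{var}
(1-\eta)\,\Ex\|\Psi-p\|_2^2\leq\Ex(\chi M^\circ)+\kappa^2s^2/\eta .
\end{equation}

The event $J$ is increasing, so $j_x=\Ex[D_x\1_J|{\cal F}_{t-}]\geq0$. By
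\eqref{CO},
$$
p^J-p=\frac1\gamma\,\Ex\int\psi'_xj_x\,\dd x
+\frac1\gamma\,\Ex\int\psi''_xj_x\,\dd x=:v'+v''.
$$
From \eqref{dec} we get $\|v'\|_1\leq\beta$ and $\|v''\|_2\leq\kappa\beta$, where
$\beta={\rm Cov}(\chi,\1_J)/\gamma\leq s/\sqrt\gamma$. If $v=v'+v''$ and
$|v|\leq1$, then $v^2\leq|v'|+(v^2+v''^2)/2$. Hence
\begin{equation}\label{pJ}
\|p^J-p\|_2^2\leq2\beta+\kappa^2\beta^2\leq2d .
\end{equation}

Let $y'=\Ex[(1-w)\1_{A^0[b]}|J]$. Since $w<1$ only if $|\chi|>K$, we have
$\|y'\|_1\leq bs^2/(K^2\gamma)\leq\kappa^2s^2/(3\gamma)$. The inclusion
$A^0\subset A$ gives $p^J-y+y'\geq0$. Also $w|A|\leq c+|\chi|$, so
$\|p^J\|_1\leq c+s/\sqrt\gamma$. Therefore
\begin{equation}\label{y}
0\leq\|p^J-y\|_2^2\leq\|p^J-y\|_1\leq\|p^J\|_1-b+2\|y'\|_1\leq c-b+d .
\end{equation}

By \eqref{pJ} and \eqref{y}, $(1-\eta)\|p-y\|_2^2\leq c-b+d+2d/\eta$. Since
$\Ex f=\Ex\|\Psi-p\|_2^2+\|p-y\|_2^2$, adding \eqref{var} gives
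$$
(1-\eta)\,\Ex f\leq\Ex(\chi M^\circ)+c-b+4d/\eta .
$$
By \eqref{y} we have $|c-b|\leq c-b+2d$, so $|c-b|$ obeys the same upper bound.
Combine the two bounds with weights $1-\eta$ and $\eta$. It remains to note that
$\kappa^2\leq\eta\gamma/64$, and so
$4d/\eta\leq s^2/8+64/(\eta^2\gamma)$.\qed

\noindent{\it Step 3: summation over the cells.}
Put $\eta=1/\ln T$, and fix $\tau\leq\tau_*$ and a phase $\alpha$. Call a cell
$I_j$ {\sl inner} if $j\geq1$ and its length is $\tau$. The inner cells
$I_1,\dots,I_k$ lie after time $\tau$. There are at most three other nonempty
cells, and $|k-T/\tau|\leq3$.

We apply Lemma~\ref{cell} to each inner cell, shifted to $(0,\tau]$,
conditionally on the past at its left end. We take for $A$ the part $A_j$ of the
actual set, and for $A^0$ the set of the restarted process. For $b$ we take the
{\sl realized} value $\Lambda_\tau$. The law of $A^0$ is the same for all cells.
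Thus $\gamma$ and $y$ are ${\cal F}_\tau$-measurable and depend neither on $j$ nor
on $\alpha$. Since $b$ has the same law as $|A^0|$,
\begin{equation}\label{gam}
\Pb\{\gamma\leq t\}\leq t,\qquad0\leq t\leq1 .
\end{equation}

Suppose that $b\leq\ell$ and $\gamma\geq64/\sqrt T$. Then $K=8m/\sqrt\gamma$
satisfies the conditions of the lemma. Fix a nonrandom $c\in[0,\ell]$ and put
$$
\xi_j=\chi_j[M_j^\circ]_K+\frac{\chi_j^2}4-(1-3\eta)f_j,\qquad
\theta_0=c-b-\eta|c-b|+\frac{65}{\eta^2\gamma}.
$$
Let $\Ex_j$ denote expectation given the past at the left end of $I_j$. The
martingale $M_j^\circ$ has predictable variation at most $3\ell$, and
$K\geq8\sqrt\ell\ln T$. Bernstein's inequality therefore gives
$4\Ex_j(M_j^\circ-[M_j^\circ]_K)^2\leq1$. Hence clipping $M^\circ_j$ lowers
$\Ex_j(\chi_jM^\circ_j)$ by at most $\Ex_j\chi_j^2/16+1$, and Lemma~\ref{cell}
yields
$$
\Ex_j\xi_j\geq\frac1{16}\Ex_j\chi_j^2+\eta\,\Ex_jf_j-\theta_0 .
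$$
Since $f_j\leq4\ell\leq K^2$, we have $|\xi_j|\leq4K^2$ and
$\xi_j^2\leq5K^2\chi_j^2+2K^2f_j$. Take $\theta=\eta/(2K^2)$ and use
$\e^{-x}\leq1-x+x^2$ for $|x|\leq1$. For large $T$ we get
$\Ex_j\e^{-\theta\xi_j}\leq\e^{\theta\theta_0}$. By iteration and Markov's
inequality,
\begin{equation}\label{sum}
\sum_{j=1}^k\xi_j\geq-k\theta_0-10K^2\ln^2T
\end{equation}
except with probability $T^{-5}$. Let ${\cal E}={\cal E}(\tau,\alpha)$ be the
event that $b\leq\ell$, $\gamma\geq64/\sqrt T$, and \eqref{sum} fails for some
$c\in T^{-1}\mathbb Z\cap[0,\ell]$. Then $\Pb({\cal E})\leq T^{-3}$.

We now argue pathwise on $\Omega_T\setminus{\cal E}$, still with
$\gamma\geq64/\sqrt T$. Let $c$ be the grid point nearest to $\hat S\tau$, and put
$B_j'=\Lambda(I_j)-c$. Replacing $B_j$ by $B'_j$ changes a term of the sum in
\eqref{W} by at most 1. We claim that
$$
B'_jM(I_j)+\frac{B_j'^2}2\geq\chi_j[M_j^\circ]_K+\frac{\chi_j^2}4+\frac{B_j'^2}8,
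\qquad
\|\1_{A_j}-y\|_2^2\leq f_j+\frac{B_j'^2}8 .
$$
If $|B_j'|\leq2K$, the first inequality holds because $\chi_j=B'_j$ and
$[M_j^\circ]_K=M(I_j)$. If $|B'_j|>2K$, it holds because $|\chi_j|\leq|B'_j|$
and $|M(I_j)|,|M_j^\circ|\leq m\leq|B_j'|/16$. For the second inequality, either
$w_j=1$, or $|B'_j|>K$ and the left side is at most $2\ell\leq K^2/8$.

Let $y_t(e,z)=y(t,e,z)$, extended in $t$ with period $\tau$, and put
$$
U(\tau,\alpha)=\int_0^T\|a_t-y_{t-\alpha}\|_2^2\,\dd t .
$$
Any cell contributes at most $2\ell$ to $U$ and at least $-m^2/2$ to the sum in
\eqref{W}. We use these bounds for the cells that are not inner. For the inner
cells we use the two inequalities above and \eqref{sum}. The term $-k(c-b)$ in
\eqref{sum} cancels the last term of \eqref{W} up to $C\ell$. Since
$\ell\leq5(T/\tau)\ln^3T$, we arrive at
\begin{equation}\label{main}
W(\tau,\alpha)\geq(1-3\eta)\,U(\tau,\alpha)
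+\eta\,\frac T\tau\,|\hat S\tau-\Lambda_\tau|
-\frac T\tau\,R(\tau,\alpha)\ln^8T ,
\end{equation}
where $R=\min(1/\gamma,\sqrt T)+\sqrt T\,\1_{\cal E}$.

Inequality \eqref{main} holds on the rest of $\Omega_T$ as well. There
$R\geq\sqrt T/64$, while the crude bounds for single cells show that $-W$, $U$
and $(T/\tau)|\hat S\tau-\Lambda_\tau|$ are at most $C(T/\tau)\sqrt T\ln^4T$.
Finally, \eqref{gam} gives $\Ex R(\tau,\alpha)\leq\ln T$.

\medskip\noindent{\it Step 4: averaging.}
The function $y$ does not depend on $\alpha$. Hence, by \eqref{LS},
$$
\frac1\tau\int_0^\tau U(\tau,\alpha)\,\dd\alpha
=\frac1\tau\int_0^\tau\!\!\int_0^T\|a_t-y_s\|_2^2\,\dd t\,\dd s\geq\Gamma_T .
$$
Average \eqref{main} over $\alpha$ and integrate it with respect to $\pi_L$ over
$\tau\leq\tau_*$. We have $(T/\tau)\,\pi_L(\dd\tau)=\hat S\e^{-\tau/L}\dd\tau$,
which is at most $2\,\dd\tau$ on $\Omega_T$. So the error term is bounded by a
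variable with expectation at most $2\tau_*\ln^9T$. Thus on $\Omega_T$
\begin{equation}\label{key}
\Delta_T\geq\nu(L)+(1-3\eta)\,\Gamma_T+\eta\,\hat S\,\Theta_T-\tO(\sqrt T).
\end{equation}
On $\Omega_T\subset{\cal A}$ we have $\Delta_T\leq zX_T^{3/4}$, and
$\nu(L)=\tO(T^{3/4})$ by the first part of Lemma~\ref{noise}. So \eqref{key}
gives $\Gamma_T+\Theta_T=\tO(T^{3/4})$, and the second part of that lemma
applies. Divide \eqref{key} by $X_T^{3/4}$ and recall that $X_T/T\to1$ and
$\Lambda_T/T\to1$. We obtain
$$
z\geq Z_T\geq\zeta_T+(1-o(1))\,X_T^{1/4}G_T-o_P(1)\qquad\text{on }\Omega_T .
$$
Hence the probability in (a) is at most
$\Pb\{\zeta_T\leq z-r+o_P(1)\}+o(1)$, which tends to $\Phi(z-r)$. This proves
(a).

\medskip\noindent{\it Step 5: proof of {\rm(b)}.}
Let $S_*=1$, and let $\rho=uT^{-1/4}$ and $\bar g\leq1$ be the mass and the
kernel of $\Pb_u$. Keep the baseline $1-\rho$. Replace $\bar g$ on $(0,T]$ by a
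random kernel $g$ which on each interval $((i-1)/q,\,i/q]$ is equal to an
independent Bernoulli variable of mean $\bar g(i/q)$. Put $g=0$ after $T$. The
likelihood ratio with respect to $\Pb_0$ is
$$
\prod_j\Bigl(1-\rho+\sum_{i<j}g(t_j-t_i)\Bigr)
\exp\Bigl\{\rho T-\sum_i\int_0^{T-t_i}g\Bigr\}.
$$
Fix $T$ and a configuration whose differences $t_j-t_i$ are distinct, and let
$q\to\infty$. The values $g(t_j-t_i)$ are eventually independent, with means
tending to $\bar g(t_j-t_i)$. The integrals of $g$ converge in probability to
those of $\bar g$. By bounded convergence, the mean of the likelihood ratio over
$g$ tends to $\dd\Pb_u/\dd\Pb_0$. By Scheff\'e's lemma the mixture of the laws
tends to $\Pb_u$ in total variation. So for each $T$ we can choose a nonrandom
kernel $g$ with values in $\{0,1\}$ such that
$$
\Ex_g\phi_T\leq\Ex_u\phi_T+\frac1T,\qquad
\int_0^{T^{3/4}}\!g\sim\int_0^Tg\sim\rho .
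$$
By Theorem~\ref{T1}, $\limsup\Ex_g\phi_T\leq\Phi(u-z_\varepsilon)$.

This process contains a Poisson process of intensity $1-\rho$, and
$\Ex_gX_t\leq t/(1-\int g)$. Hence $X_t/T\to1$ in probability for $t=T$ and for
$t=T-T^{3/4}$. It follows that
$$
\Lambda^e:=\Lambda_T-(1-\rho)T=\sum_i\int_0^{T-t_i}g=\rho T\,(1+o_P(1)).
$$
The excess of the intensity over the baseline is an integer, so it vanishes
outside a set of times of measure at most $\Lambda^e$. Therefore
$$
\Gamma_T=\frac1T\iint(S_t-S_s)_+\,\dd s\,\dd t\geq(1-\Lambda^e/T)\,\Lambda^e ,
$$
and $X_T^{1/4}G_T\geq u-o_P(1)$. The theorem is proved.\qed

\noindent{\it Remark 1.} By (a), the probability of missing a departure
$G_T\geq r_nX_T^{-1/4}$ in a record of at least $n$ events tends to 0 uniformly
whenever $r_n\to\infty$. By (b), the order $X_T^{-1/4}$ cannot be improved, even
if $S_*$ is known.

\section{Linear alternatives and testing of dependence}

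Consider a linear marked process started from an empty history,
\begin{equation}\label{mlin}
S_t(e)=S(e)+\sum_{t_i<t}g(t-t_i,e_i,e),\qquad S,g\geq0 .
\end{equation}
The usual measure of its self-excitation is the triggered share of the
intensity,
$$
\varrho_T=1-\frac T{\Lambda_T}\int_ES(e)\,\mu(\dd e).
$$
For a flat kernel $G_T$ is much smaller than $\varrho_T$. Nevertheless the same
bound holds for $\varrho_T$, because our test ignores the marks and we are free
to invent them.

\begin{proposition}\label{P1}
For the processes \eqref{mlin} that satisfy Definition~1,
Theorem~{\rm\ref{T2}(a)} remains true with $\varrho_T$ in place of $G_T$.
\end{proposition}

\proof Fix the process and an integer $q$. Add to each mark a {\sl label},
uniform on $\{1,\dots,q\}$, and an {\sl origin} in $\{0\}\cup\{1,\dots,q\}^2$.
Events of origin 0 have intensity $S(e)$. Events of origin $(a,l)$ have
intensity
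$$
\sum_{t_i<t}g(t-t_i,e_i,e)\,
\1\bigl\{\text{event $i$ has label }a,\ \lceil q(t-t_i)/T\rceil=l\bigr\}.
$$
The new process is self-exciting. Summing over the origins shows that
$(t_i,e_i)$ has the original law and that the labels are i.i.d.\ and independent
of it. As $q\to\infty$, all labels are distinct with probability tending to 1.
In that case the intensity of each mark with nonzero origin vanishes outside a
time interval of length $T/q$. The Gini index of the new process is then at
least $(1-1/q)\varrho_T$. Apply Theorem~\ref{T2}(a) with any $r'<r$, and let
$q\to\infty$, then $n\to\infty$, then $r'\uparrow r$.\qed

This gives an answer to the nonparametric problem of Dachian and Kutoyants
(2006) when the baseline is unknown. Fix $0<S_1<S_*<S_2$. Let ${\scr U}_T(r)$ be
the set of processes \eqref{lin}, started from an empty history, with
$S\in[S_1,S_2]$, $\int g<1$ and
$$
\int_0^T\Bigl(1-\frac tT\Bigr)g(t)\,\dd t\geq\frac r{(ST)^{1/4}} .
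$$
The weight $1-t/T$ is the fraction of the record in which the lag $t$ can act.
The kernel need not be bounded, and its support is arbitrary.

\begin{theorem}\label{T3}
For all $r>0$ and $\phi_T\in{\scr K}_\varepsilon$,
$$
\limsup_{T\to\infty}\inf_{{\scr U}_T(r)}\Ex\phi_T\leq
\lim_{T\to\infty}\inf_{{\scr U}_T(r)}\Ex\hat\phi_T=\Phi(r-z_\varepsilon).
$$
\end{theorem}

\proof For $u>r$ and large $T$ we have $\Pb_u\in{\scr U}_T(r)$. So the upper
bound for all tests follows from Theorem~\ref{T1}.

A process in ${\scr U}_T(r)$ contains a Poisson process $(s_i)$ of intensity $S$,
and $\Lambda_T-ST\geq\sum_i\int_0^{T-s_i}g$. This sum has mean at least
$r(ST)^{3/4}$. Its variance is at most its mean, because $\int g<1$. Hence,
uniformly over the class, $\varrho_T\geq r(ST)^{-1/4}(1-o_P(1))$ and
$X_T\geq ST(1-o_P(1))$. Thus $X_T^{1/4}\varrho_T\geq r-o_P(1)$, and
Proposition~\ref{P1} completes the proof.\qed

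\noindent{\it Remark 2 (testing of dependence).} Let $E=\{1,\dots,d\}$, so that
we observe $d$ sequences of events. The hypothesis is that they are independent
Poisson processes of unknown intensities. Apply $\hat\phi_T$ to the pooled
times. Its size tends to $\varepsilon$ as soon as the expected total number of
events tends to infinity. Theorem~\ref{T2}(a) bounds its risk against all
mutually exciting systems covered by Definition~1, uniformly in $d$.

No test can improve this worst-case bound by looking at the marks. Indeed,
distribute the events of the process in Theorem~\ref{T2}(b) independently among
the $d$ sequences, in proportion to the intensities under the hypothesis. This
gives a linear mutually exciting system with the same $G_T$. Given the times,
its marks have the same law as under the hypothesis.

\section{Discussions}

Definition~1 has three structural requirements: monotonicity, homogeneity in
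time, and the empty start. Let us see what happens without them.

Let $h$ take the values 0 and 2, independently and with equal probabilities, on
intervals of length $1/q$. As in Step~5, the mixture of the Poisson processes
with intensities $h(t)$ tends in total variation to the standard Poisson
process as $q\to\infty$. The same is true for the renewal processes with hazard
rate $h$ (and intensity 1 before the first event). In both cases $G_T$ is close
to $1/2$ for large $T$ and $q$. The first example lacks only homogeneity, and
the second lacks only monotonicity.

Now take the {\sl stationary} linear process with baseline $1-\rho$ and kernel
$(\rho/T)\1_{[0,T]}$. Its intensity has mean 1, and by the spectral formula of
Hawkes (1971) its variance is at most $\rho^2/(T(1-\rho)^2)$. The
Kullback--Leibler divergence of its law on $[0,T]$ from the standard Poisson law
is therefore at most $\rho^2/(1-\rho)^2$. So no sequence $\rho\to0$ is
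detectable, and Theorem~\ref{T3} has no stationary counterpart at any rate. This
is the confusion between slow excitation and the baseline that was studied by
Herrera-Mar\'{\i}n (2026).

Rejection by $\hat\phi_T$ does not by itself prove that events cause other
events, since a random environment can produce the same law (Petrillo (2026)).
Theorem~\ref{T2} concerns acceptance: it says how much self-excitation a record
that passes the test can still hide. Our bounds are asymptotic, and we have not
studied their accuracy for moderate $T$. It would be interesting to obtain an
analogous result when the basic hypothesis is itself a self-exciting process.

\end{document}
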